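\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\hat}[1]{\widehat{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Value iteration under noisy reversible dynamics]{Factored Value Iteration Is Near-Optimal under Noisy Reversible Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study factored Markov decision processes with $m$ variables over a fixed
alphabet and rewards in $[0,1]$, in which each of the $|A|$ actions permutes the
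state space and each variable is then resampled with probability $\eta$. Nothing
is assumed about the dependency graph or the value function. We prove that
ordinary least-squares value iteration on polynomially many uniformly sampled
states converges with high probability, for any discount factor, if the basis
spans the local-scope functions of a large enough constant scope size. A variant
with lookahead loses at most $\epsilon$ reward per step from every starting state,
and takes $|A|^{O(1/\eta^2)}\,m^{O(\log|A|/\eta)}\,\epsilon^{-O(1)}$ operations
per decision. This is fully polynomial for fixed $|A|$ and $\eta$, and does not
depend on the discount factor. Under the randomized exponential time hypothesis,
the exponent of $m$ is optimal up to a constant factor. The upper bounds extend
to stochastic dynamics that increase a product distribution by a bounded factor.
Without that bound, or without the noise, the problem is NP-hard.
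\end{abstract}

\maketitle

\section{Introduction}

A factored Markov decision process (fMDP) describes exponentially many states by
a few small tables \cite{Boutilier00,Koller00}. Solving one is intractable in
general, and good policies need not even have short descriptions, under standard
complexity assumptions \cite{Allender02}. Guarantees for planning with factored
value functions therefore usually rest on two hypotheses: a graph built from the
model has small induced width, and the optimal value function is close to the
span of the basis \cite{Guestrin03,Deng22}. The second hypothesis concerns the
solution, so it is hard to check in advance.

Szita and L\H{o}rincz \cite{Szita08} looked for a simpler method: run value
iteration with local-scope basis functions on a uniform sample of states. Because
least-squares projection can make value iteration diverge, they rescale the
projection so that it does not increase the max-norm. Their error bound is
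proportional to the distance by which the rescaled operator moves the optimal
value function, and this distance need not be small. The question remains: for
which fMDPs does value iteration on uniform samples find a nearly optimal policy?

In this paper we give an answer in terms of the dynamics alone. It suffices that
every variable is subject to a little noise, and that the rest of the transition
erases only a bounded amount of information. The main example is reversible
dynamics, by which we mean that each action is a bijection of the state space.
The variables may interact strongly, on any graph. For rewards in $[0,1]$ and
fixed alphabet, noise rate, number of actions and amount of erasure, we prove the
following.

\begin{enumerate}
\item The Bellman operator contracts a seminorm that is equivalent to the
standard deviation under the sampling distribution. The rate and the equivalence
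constants depend neither on the number of variables nor on the discount factor
(Theorem~\ref{thm:contraction}).
\item Least-squares value iteration with a large enough constant scope size
converges on a polynomial sample, without rescaling. From a random starting
state, the loss of its greedy policy is exponentially small in the scope size
(Theorem~\ref{thm:fvi}).
\item Adding a short lookahead gives a fully polynomial approximation scheme that
works from every starting state, for discounted and for average reward
(Theorem~\ref{thm:main}).
\item For reversible dynamics the degree of this polynomial is
$O(\log|A|/\eta)$, where $A$ is the action set and $\eta$ the noise rate. This is
optimal under the randomized exponential time hypothesis
(Theorem~\ref{thm:lower}).
\end{enumerate}

Under a fixed sequence of actions, a noisy reversible system is known to approach
the uniform distribution in logarithmically many steps \cite{Aharonov96}. The
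difficulty is feedback. A policy sees the whole state and can keep correcting
errors, so the controlled system need never become uniform. We show that its
density nevertheless stays bounded in mean square, and that any two such
densities overlap after one step.

Section~\ref{s:MDP} defines the model and proves the contraction theorem.
Section~\ref{s:FVI} presents the algorithms and the lower bounds. We discuss
earlier work in Section~\ref{s:literature} and conclude in Section~\ref{s:conc}.
The longer proofs are in the appendix.

\section{Value Iteration in Noisy Markov Decision Processes}\label{s:MDP}

\subsection{Markov decision processes}

The state space is a finite product $\bX=X_1\times\dots\times X_m$ with $m\ge2$.
There are $|A|\ge2$ actions. Action $a$ has a reward function
$r^a:\bX\to[0,1]$ and a transition matrix $P^a$. For a randomized stationary
policy $\pi$ we write $P^\pi(\bx,\cdot)=\sum_a\pi(\bx,a)P^a(\bx,\cdot)$, and
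similarly $r^\pi$. The Bellman operator is
\[
  \T v=\max_{a\in A}\,(r^a+\gamma P^av),\qquad \gamma\in[0,1].
\]
For $\gamma<1$, let $v^\pi$ and $v^*$ be the discounted value of $\pi$ and the
optimal value. We measure performance per step, by $J^\pi=(1-\gamma)v^\pi$ and
$J^*=(1-\gamma)v^*$. For $\gamma=1$, the symbols $J^\pi$ and $J^*$ denote
long-run average rewards.

At each state, $\T u-\T v$ lies between the smallest and the largest of the
numbers $\gamma P^a(u-v)$. So for any $u,v$ there is a policy $\pi$ with
\begin{equation}\label{e:linear}
  \T u-\T v=\gamma P^\pi(u-v).
\end{equation}

\subsection{Noise and inflow}

Fix a product distribution $\mu=\mu_1\times\dots\times\mu_m$ in which every value
of every variable has probability at least $1/n$, where $n\ge2$. The main case is
the uniform distribution with $|X_i|=n$. Throughout, \emph{constants hidden in
$O(\cdot)$ depend only on $n$.} For functions on $\bX$, the expectation $\E$, the
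inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ refer to
$\mu$. We put $\sd(f)=\|f-\E f\|_2$ and $\osc(f)=\max f-\min f$.

The \emph{noise matrix} $N$ of rate $\eta\in(0,1)$ treats the variables
independently. It keeps variable $i$ with probability $1-\eta$, and otherwise
replaces it by a sample from $\mu_i$.

\begin{definition}\label{d:model}
An MDP is \emph{$\eta$-noisy with inflow $C$} if $P^a=U^aN$ for stochastic
matrices $U^a$ that satisfy
\[
  \sum_{a\in A}\sum_{\bx\in\bX}\mu(\bx)\,U^a(\bx,\by)\le C\mu(\by)
  \qquad\text{for all }\by\in\bX.
\]
\end{definition}

Summing over $\by$ shows that $C\ge|A|\ge2$. If $\mu$ is uniform and the $U^a$
are deterministic, the condition says that at most $C$ state-action pairs lead to
any one state. Since $(U^af)^2\le U^a(f^2)$, the definition implies
\begin{equation}\label{e:inflow}
  \bigl\|\max_a|U^af|\bigr\|_2\le\sqrt C\,\|f\|_2 .
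\end{equation}

The MDP is \emph{factored} if each $r^a$ is a sum of functions of few variables,
and $U^a$ draws the new variables independently, each as a random function of few
old ones. These sets of variables are called scopes. We need the factored form
only to evaluate rewards, sample transitions and compute backprojections
efficiently.

\subsection{Examples, with small and large inflow}\label{ss:examples}

\textbf{Reversible dynamics.} Let $\mu$ be uniform and let each $U^a$ be a
permutation, or more generally doubly stochastic. Then $C=|A|$. For instance,
each action may apply its own layer of Toffoli gates, wired along an expander.

\textbf{Actions that overwrite a few variables.} Suppose each $U^a$ is obtained
from a $\mu$-preserving matrix by changing arbitrarily how a set of $\ell$ new
variables is drawn. The set may depend on $a$. The other variables keep their
joint distribution, so we can take $C=n^\ell|A|$.

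\textbf{Restless bandits.} Let the variables be independent Markov chains, of
which an action activates at most $\ell$. Suppose all their transition
probabilities, active and passive, are at least $\alpha$. Let $\mu_i$ be the
passive stationary distribution of chain $i$. Each transition matrix of this
chain can be written as $(1-\alpha)U_i+\alpha\mathbf 1\mu_i$ with $U_i$
stochastic, and the passive $U_i$ preserves $\mu_i$. So the previous example
applies with $\eta=\alpha$, $n=1/\alpha$ and $C\le(n(m+1))^\ell$. The reward may
couple the chains arbitrarily.

\textbf{Error-correcting dynamics.} If many variables are replaced by majority
votes in each step, the inflow is typically exponential in $m$, and our bounds
are of no use. The same is true of the usual \textsc{SysAdmin} benchmark
\cite{Guestrin03}.

\subsection{Convergence properties}

From now on the MDP is $\eta$-noisy with inflow $C$. Define
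\[
  s=\frac{\eta}{1+\ln n},\quad \Gamma=(2\sqrt C)^{1+1/s},\quad
  \delta=(2C\Gamma^2)^{-2/\eta},\quad
  t_0=\Bigl\lceil\frac{\ln(m\log_2n)}{\ln(1+s)}\Bigr\rceil .
\]
Thus $\Gamma=C^{O(1/\eta)}$, $1/\delta=C^{O(1/\eta^2)}$ and
$t_0=O(\log m/\eta)$. Also $\Gamma\ge2$ and $\delta\le1/2$.

A \emph{density} is a function $\nu\ge0$ with $\E\nu=1$. We write $\nu P$ for the
density obtained from $\nu$ by one step of a stochastic matrix $P$, so that
$\langle\nu P,f\rangle=\langle\nu,Pf\rangle$. The matrix $N$ is self-adjoint,
hence $\nu N=N\nu$.

We use two known inequalities. The first is the general hypercontractivity
theorem \cite[Chapter 10]{ODonnell14}: for $q>2$,
\begin{equation}\label{e:hyper}
  \|Nf\|_2\le\|f\|_{q/(q-1)}
  \qquad\text{if}\quad 1-\eta\le(q-1)^{-1/2}\,n^{1/q-1/2}.
\end{equation}
The second is reverse hypercontractivity \cite{Mossel13}: for $f>0$ and $q<p<1$,
\begin{equation}\label{e:reverse}
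  \|Nf\|_q\ge\|f\|_p\qquad\text{if}\quad 1-\eta\le\frac{1-p}{1-q}.
\end{equation}
Here $\|f\|_q=(\E f^q)^{1/q}$ also for negative $q$.

\begin{lemma}\label{lem:noise}
For every function $f$ and every density $g$,
\[
  \text{\textup{(a)}}\ \ \|Nf\|_2\le\|f\|_1^{s/(1+s)}\|f\|_2^{1/(1+s)},
  \qquad
  \text{\textup{(b)}}\ \ \E\,(Ng)^{-\eta/2}\le\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
For $q=2+2s$ we have $\frac12\ln(q-1)+(\frac12-\frac1q)\ln n\le s+s\ln n=\eta$.
So \eqref{e:hyper} applies, and (a) follows from H\"older's inequality
$\|f\|_{q/(q-1)}\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}$.

For (b), we may assume $g>0$ by continuity. Put $p=\eta/2$. Then
$(1-\eta)(1+p)\le1-p$, so $\|Ng\|_{-p}\ge\|g\|_p$ by \eqref{e:reverse}.
H\"older's inequality gives
$1=\|g\|_1^{2-p}\le\|g\|_p^{p}\,\|g\|_2^{2-2p}$. As $\|g\|_2\ge1$, we get
$\E(Ng)^{-p}\le\|g\|_p^{-p}\le\|g\|_2^2$.
\end{proof}

Let $\D$ be the set of densities with $\|\nu\|_2\le\Gamma$. In place of the
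max-norm we use the seminorm
\[
  \|f\|_*=\max\Bigl\{\max_{\nu,\nu'\in\D}\langle\nu-\nu',f\rangle,\
  \frac{\sd(f)}{\Gamma}\Bigr\}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:equiv}
  \sd(f)/\Gamma\le\|f\|_*\le2\Gamma\sd(f).
\end{equation}

\begin{theorem}\label{thm:contraction}
In an $\eta$-noisy MDP with inflow $C$, the following hold for all
$\gamma\in[0,1]$, all policies $\pi$ and all functions $f,u,v$.
\begin{enumerate}
\item[(i)] If $\nu\in\D$, then $\nu P^\pi\in\D$.
\item[(ii)] $\|P^\pi f\|_*\le(1-\delta)\|f\|_*$ and
$\|\T u-\T v\|_*\le(1-\delta)\|u-v\|_*$.
\item[(iii)] $\osc(\T^{t_0}u-\T^{t_0}v)\le\|u-v\|_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P^\pi=U^\pi N$. Let $\nu$ be any density and $g=\nu U^\pi$. By
\eqref{e:inflow} and duality, $\|g\|_2\le\sqrt C\|\nu\|_2$. Since
$\sqrt C=\frac12\Gamma^{s/(1+s)}$, Lemma~\ref{lem:noise}(a) gives
\begin{equation}\label{e:drift}
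  \|\nu P^\pi\|_2=\|Ng\|_2\le\sqrt C\,\|\nu\|_2^{1/(1+s)}
  =\frac\Gamma2\Bigl(\frac{\|\nu\|_2}{\Gamma}\Bigr)^{1/(1+s)}.
\end{equation}
This proves (i), with a factor of $2$ to spare.

For (ii), take $\nu,\nu'\in\D$ and let $h=\min(\nu P^\pi,\nu'P^\pi)$. By
Lemma~\ref{lem:noise}(b), $\E h^{-\eta/2}\le2C\Gamma^2$. Jensen's inequality then
gives $\E h\ge\delta$. Remove a common part of mass $\delta$, by setting
\[
  \nu_1=\frac{\nu P^\pi-\delta h/\E h}{1-\delta},\qquad
  \nu_1'=\frac{\nu'P^\pi-\delta h/\E h}{1-\delta}.
\]
These are densities, bounded pointwise by $2\nu P^\pi$ and $2\nu'P^\pi$. The
spare factor in \eqref{e:drift} puts them in $\D$. Hence
\[
  \langle\nu-\nu',P^\pi f\rangle=(1-\delta)\langle\nu_1-\nu_1',f\rangle
  \le(1-\delta)\|f\|_* .
\]
To bound $\sd(P^\pi f)$, assume $\E f=0$ and let $\chi$ be the sign of $f$. The
densities $1\pm\frac12(\chi-\E\chi)$ are at most $2$, so they lie in $\D$. Using
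them as $\nu,\nu'$ shows $\|f\|_1\le\|f\|_*$. By \eqref{e:inflow} and
Lemma~\ref{lem:noise}(a),
\[
  \frac{\sd(P^\pi f)}{\Gamma}\le\frac{\sqrt C\,\|Nf\|_2}{\Gamma}
  \le\frac12\|f\|_1^{s/(1+s)}\Bigl(\frac{\|f\|_2}{\Gamma}\Bigr)^{1/(1+s)}
  \le\frac12\|f\|_* .
\]
This proves the first claim of (ii). The second follows from \eqref{e:linear}.

For (iii), start from a single state, whose density has norm at most $n^{m/2}$,
and follow any sequence of policies. By \eqref{e:drift}, after $t\ge1$ steps the
norm is at most $\frac\Gamma2(n^{m/2})^{(1+s)^{-t}}$. For $t=t_0$ this is less
than $\Gamma$. By \eqref{e:linear}, every value of $\T^{t_0}u-\T^{t_0}v$
therefore has the form $\gamma^{t_0}\langle\nu,u-v\rangle$ with $\nu\in\D$.
\end{proof}

For $\gamma=1$, apply Banach's theorem to functions modulo constants. It yields a
function $v^*$ for which $\T v^*-v^*$ is constant. This is the optimality
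equation for average reward, so the constant is $J^*$. For all $\gamma\in[0,1]$
we now have
\begin{equation}\label{e:vstar}
  J^*=\T v^*-\gamma v^*,\qquad \|v^*\|_*\le1/\delta,\qquad
  \osc(v^*)\le t_0+1/\delta .
\end{equation}
The two bounds follow from (ii) and (iii) with $u=v^*$ and $v=0$, because
$\|\T0\|_*\le1$ and $\osc(\T^{t_0}0)\le t_0$.

\section{Factored value iteration}\label{s:FVI}

\subsection{Basis functions}

For each variable choose an orthonormal basis of $L_2(\mu_i)$ that contains the
constant $1$. Products of these functions, one for each variable, form an
orthonormal basis of $L_2(\mu)$. Let $h_1=1,h_2,\dots,h_K$ be the products with
at most $d$ nonconstant factors, and let $H$ be the matrix with these columns.
Their span $\F$ consists of all sums of functions with scopes of size at most
$d$.

Put $\Lambda=(mn)^d$. Then $K\le\Lambda$ and $|h_k|\le n^{d/2}$, so each row of
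$H$ has Euclidean length at most $\Lambda$. In particular
$\|f\|_\infty\le\Lambda\|f\|_2$ for $f\in\F$.

Let $\Pi$ be the orthogonal projection onto $\F$. The matrix $N$ multiplies a
product with $j$ nonconstant factors by $(1-\eta)^j$. Together with
\eqref{e:inflow}, this gives, for any functions $z$ and $f$,
\begin{equation}\label{e:trunc}
  \bigl\|\max_a|P^a(z-f)|\bigr\|_2
  \le\sqrt C\,\bigl(e^{-\eta d}\sd(z)+\|f-\Pi z\|_2\bigr).
\end{equation}
The projection $\Pi$ is far from being a max-norm non-expansion. For uniform
binary variables and $d=1$, it maps the majority function to a function whose
max-norm has order $\sqrt m$. The convergence criterion of \cite{Szita08}
therefore does not apply.

\subsection{Sampling}

Let $B^a=P^aH$ be the backprojection matrix. In an fMDP, each of its entries is a
product of at most $d$ one-variable expectations. Draw $S$ states independently
from $\mu$, once and for all, and let $\hat H$, $\hat B^a$ and $\hat r^a$ consist
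of the corresponding rows. Consider the least-squares iteration
\begin{equation}\label{e:FVI}
  \bw_{t+1}=\hat H^+\max_{a\in A}\bigl(\hat r^a+\gamma\hat B^a\bw_t\bigr),
\end{equation}
where $\hat H^+$ is the pseudoinverse. This is the update of \cite{Szita08} with
the normalization left out.

\begin{theorem}\label{thm:fvi}
Consider an $\eta$-noisy MDP with inflow $C$ and $\gamma<1$. Let
$\epsilon,p\in(0,1]$, and suppose that
\[
  d\ge\frac1\eta\ln\frac{20\,\Gamma^2\sqrt C}{\epsilon\delta},\qquad
  S\ge(mn)^{c_0d}\ln\frac2p,
\]
where $c_0$ is a suitable absolute constant. With probability at least $1-p$,
iteration \eqref{e:FVI} has a unique fixed point $\hat\bw$ and converges to it
from every starting vector. Moreover, the policy $\hat\pi$ that is greedy for
$H\hat\bw$ satisfies
\[
  \E_{\bx\sim\mu}\bigl[J^*(\bx)-J^{\hat\pi}(\bx)\bigr]\le\epsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:fvi}. The required scope size is
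$O(\eta^{-3}\log C)+\eta^{-1}\ln(1/\epsilon)$, whatever $m$ and $\gamma$ are. The
proof also shows that the weights of the nonconstant basis functions, which
determine the policy, converge at rate $1-\delta/2$.

\subsection{Lookahead}

Theorem~\ref{thm:fvi} has two limitations. The basis grows like
$m^{\log(1/\epsilon)/\eta}$, and the guarantee is for a random starting state. We
now remove both.

A \emph{lookahead of depth $k$} is a function of the form
\begin{equation}\label{e:look}
  f_k+\T\bigl(f_{k-1}+\T(\cdots+\T f_0)\bigr),\qquad f_0,\dots,f_k\in\F .
\end{equation}
It is stored as a list of weight vectors. Its values can be estimated by
simulation, at a cost that grows like $|A|^{O(k)}$ (Lemma~\ref{lem:mlmc}). By
Theorem~\ref{thm:contraction}, the lookahead $\T^k0$ is accurate once $k$ is
about $t_0+\delta^{-1}\log(1/\epsilon\delta)$. But this would put
$1/\delta=C^{O(1/\eta^2)}$ into the exponent of the running time.

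We keep the depth small as follows. Given the current function $u$, we run a
second copy of value iteration from zero. Before each step, we add a function
from $\F$ that makes the low-degree part of this copy agree with that of
$\T^ju$. The remaining difference has high degree, so the noise shrinks it by a
constant factor. After $L$ steps the copy is close to $\T^Lu$, and it no longer
refers to $u$. This gives Algorithm~\ref{alg}, with parameters
\begin{equation}\label{e:param}
  d=\Bigl\lceil\frac{2\ln C}{\eta}\Bigr\rceil,\quad
  L=\Bigl\lceil\log_C\frac{32\,\Gamma^2}{\epsilon\delta^2}\Bigr\rceil,\quad
  I=\Bigl\lceil\frac1\delta\ln\frac{8}{\epsilon\delta}\Bigr\rceil,\quad
  \xi=\frac{C^{-L-1}}4 .
\end{equation}
Note that the basis does not depend on $\epsilon$.

\begin{algorithm}[ht]
\caption{Factored value iteration with lookahead.}\label{alg}
\begin{algorithmic}
\STATE \textit{\% inputs: the MDP, $\mu$, $\eta$, $C$, a state $\bx$, accuracy $\epsilon$}
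\STATE $u:=0$
\FOR{$i=1,\dots,I$}
  \STATE $v_0:=0$
  \FOR{$j=0,\dots,L-1$}
    \STATE let $z_j$ denote $\T^ju-v_j$
    \STATE from states drawn from $\mu$, estimate $f_j\in\F$ with $\|f_j-\Pi(z_j-\E z_j)\|_2\le\xi$
    \STATE $v_{j+1}:=\T(v_j+f_j)$ \quad\textit{\% stored as the list $f_0,\dots,f_j$}
  \ENDFOR
  \STATE $u:=v_L$
\ENDFOR
\STATE let $V$ denote $\T^{t_0}u$
\STATE estimate $V(\bx)$ and each $r^a(\bx)+\gamma P^aV(\bx)$ to within $\epsilon/8$; call these $\hat V$ and $\hat q_a$
\RETURN an action maximizing $\hat q_a$, and $\hat J:=\max_a\hat q_a-\gamma\hat V$ truncated to $[0,1]$
\end{algorithmic}
\end{algorithm}

An \emph{operation} is an arithmetic step, the evaluation of a reward, or the
drawing of one state from $\mu$ or from $P^a(\bx,\cdot)$. For an fMDP, each takes
time polynomial in the description length. The algorithm never examines the
dependency graph.

\begin{theorem}\label{thm:main}
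Consider an $\eta$-noisy MDP with inflow $C$, rewards in $[0,1]$ and any
$\gamma\in[0,1]$. For $\epsilon\in(0,1]$, Algorithm~\ref{alg} can be implemented
with
\[
  C^{O(1/\eta^2)}\;m^{O(\log C/\eta)}\;\epsilon^{-O(1)}
\]
operations, so that the following hold for every state $\bx$.
\begin{enumerate}
\item[(i)] The expected value of $|\hat J-J^*(\bx)|$ is at most $\epsilon$.
\item[(ii)] The randomized policy $\pi$ that runs the algorithm at each visited
state and takes the returned action satisfies $J^\pi(\bx)\ge J^*(\bx)-\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Replacing $\epsilon$ by
$\epsilon(1-\gamma)$ gives error $\epsilon$ in the total discounted reward, at a
cost polynomial in $1/(1-\gamma)$. If $\eta$ is fixed and $C$ is polynomial in
$m$, as for the restless bandits of Section~\ref{ss:examples} with fixed $\alpha$
and $\ell$, the bound is $m^{O(\log m)}\epsilon^{-O(1)}$.

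\subsection{Lower bounds}

The randomized exponential time hypothesis (rETH) is the bounded-error version of
the hypothesis of \cite{Impagliazzo01}. It says that, for some $\beta>0$, no
randomized algorithm decides 3-SAT on $q$ variables in time
$2^{\beta q}\operatorname{poly}(q)$. In the next theorem the variables are binary,
$\mu$ is uniform, and $\bx_s$ is a given starting state.

\begin{theorem}\label{thm:lower}
\textup{(i)} Assume rETH. There is an absolute constant $c>0$ with the following
property. Fix $|A|=2^k$ and a rational $\eta\in(0,1/2]$ with $ck/\eta\ge1$. No
algorithm estimates $J^*(\bx_s)$ to within $\epsilon$, with probability $2/3$, in
time $O\bigl((m/\epsilon)^{ck/\eta}\bigr)$ on all $\eta$-noisy fMDPs with inflow
$|A|$. This holds even if the $U^a$ are permutations, transition scopes have size
$1$, reward scopes have size at most $4$, and $\gamma=1-\eta$.

\textup{(ii)} With two actions, estimating $J^*(\bx_s)$ to within
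$1/\operatorname{poly}(m)$ is NP-hard in each of the following cases: permutation
dynamics with scopes of size at most $4$ and no noise; and any fixed rational
noise rate $\eta<1$ with scopes of logarithmic size and no bound on the inflow.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part (i), the exponent of $m$ in
Theorem~\ref{thm:main} cannot be $o(\log|A|/\eta)$ for reversible dynamics. By
part (ii), neither condition of Definition~\ref{d:model} can simply be dropped.

\section{Related work}\label{s:literature}

Our starting point is the algorithm of Szita and L\H{o}rincz \cite{Szita08}, from
which we take the combination of local-scope bases, backprojection and uniform
sampling. They allow arbitrary factored dynamics and restrict the projection. We
restrict the dynamics, keep the least-squares projection, and obtain bounds with
no unknown approximation term. We know of no earlier algorithm for noisy
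reversible fMDPs whose cost is polynomial in $m$, $1/\epsilon$ and the horizon.

\subsection{Algorithms for solving factored MDPs}

Structured dynamic programming \cite{Boutilier00} works with decision trees,
which can become exponentially large. The linear programs of Guestrin et al.\
\cite{Guestrin03} have size exponential in an induced width, and their error
depends on the quality of the basis. Deng, Devic and Juba \cite{Deng22} learn in
polynomial time when the width is small and the basis represents the optimal
value function. Constraint sampling \cite{Farias04} avoids the width condition,
but its guarantee uses a sampling distribution defined by an optimal policy.
Without noise, restless bandits are PSPACE-hard \cite{Papadimitriou99}.

Least-squares methods converge for a fixed policy when states are weighted by its
stationary distribution, and can diverge otherwise \cite{Tsitsiklis97}. In
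Theorem~\ref{thm:fvi} the greedy policies change from step to step, and $\mu$
need not be stationary for any of them.

\subsection{Sampling}

Rust's random grids \cite{Rust97} require bounded transition densities, a severe
restriction in high dimension \cite{Bray22}. In our model these densities can be
exponential in $m$. Munos and Szepesv\'ari \cite{Munos08} bound the loss of
fitted value iteration by a concentrability coefficient and an inherent Bellman
error. Theorem~\ref{thm:contraction}(i) and \eqref{e:trunc} play the roles of
these two quantities, but we derive them from the model.

Sparse sampling \cite{Kearns02} applies to every MDP, at a cost exponential in
the horizon. Beck et al.\ \cite{Beck23} use multilevel Monte Carlo \cite{Giles08}
to make the cost polynomial in $1/\epsilon$ when the action set and the discount
factor are fixed. Their exponent grows without bound as $\gamma\to1$.
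Lemma~\ref{lem:mlmc} is a finite-horizon version of their idea.

The preprint \cite{Noise26} also studies how noise helps planning. It splits an
expectation into a value tabulated on a grid and a remainder that is small in
total variation, and handles the remainder by a short recursion. This is close in
spirit to our corrections $f_j$, but such a grid is exponential in the dimension.
The principle that two trajectories merge when their low modes are made to agree
goes back to Foias and Prodi \cite{Foias67}.

\subsection{Noisy computation}

Von Neumann \cite{Neumann56} showed that noisy majority gates can compute
reliably, and Theorem~\ref{thm:lower}(ii) uses his idea. Aharonov et al.\
\cite{Aharonov96} showed that noisy reversible circuits forget their input after
logarithmic depth. Truncation to low degree is a standard tool in learning theory
\cite{Linial93} and in the simulation of noisy quantum circuits
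\cite{Aharonov23}. These works have no controller. Our proof of
Theorem~\ref{thm:contraction} follows the drift and overlap pattern of Harris'
theorem \cite{Hairer11}, with the drift condition placed on densities instead of
states.

\section{Conclusions}\label{s:conc}

We have shown that noise and bounded inflow make uniform sampling, or sampling
from a product distribution, sufficient for planning. Under these two conditions,
least-squares factored value iteration with large enough constant scopes
converges for every discount factor. With lookahead it becomes a fully polynomial
approximation scheme when the alphabet, noise rate and inflow are fixed. For
reversible dynamics the exponent of $m$ is optimal up to a constant factor,
assuming rETH. We have not determined the best exponent when the inflow is much
larger than the number of actions. We also do not know whether $\mu$ can be
replaced by a weakly dependent distribution, which would be needed to treat
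\textsc{SysAdmin}.

\appendix

\section{Proofs}

\subsection{The proof of the sampling theorem (Theorem~\ref{thm:fvi})}
\label{app:fvi}

Put $\tau=e^{-\eta d}$, so that $\tau\le\epsilon\delta/(20\,\Gamma^2\sqrt C)$.
Let $\hat\Pi g\in\F$ be the least-squares fit to $g$ on the sample.

\begin{lemma}\label{lem:sample}
With probability at least $1-p$, the matrix $\hat H$ has rank $K$,
$\|(\hat\Pi-\Pi)\T0\|_2\le\tau$, and
\[
  \|(\hat\Pi-\Pi)(\T f-\T f')\|_2\le\tau\sd(f-f')
  \qquad\text{for all }f,f'\in\F .
\]
\end{lemma}

\begin{proof}
The map $\bw\mapsto\T H\bw$ is continuous and piecewise affine. Its pieces are
separated by at most $|\bX||A|^2$ hyperplanes, on which two actions tie at some
state. So it has at most $(|\bX||A|^2+1)^K$ full-dimensional pieces. On each of
them its linear part is $\gamma P^\pi H$ for a deterministic policy $\pi$. Let
$\mathcal G$ consist of $\T0$ and the functions $P^\pi h_k$ for these policies
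and all $k$. The set $\mathcal G$ does not depend on the sample, and its members
are bounded by $\Lambda$.

Let $h(\bx)$ be the row of $H$ at $\bx$, written as a column vector, and let
$\Sigma=\hat H^T\hat H/S$. If $\Sigma$ is invertible, the weight vector of
$(\hat\Pi-\Pi)g$ is $\Sigma^{-1}\mathbf b_g$, where
\[
  \mathbf b_g=\frac1S\sum_{i=1}^Sh(\bx_i)\,(g-\Pi g)(\bx_i).
\]
The mean of $\Sigma$ is the identity and the mean of $\mathbf b_g$ is zero. For
$g\in\mathcal G$, all their entries are averages of independent terms bounded by
$2\Lambda^3$. By Hoeffding's inequality and a union bound, with probability at
least $1-p$ every entry is within $\tau/(2K)$ of its mean, provided
\[
  S\ge\frac{32K^2\Lambda^6}{\tau^2}\,\ln\frac{2K(K+|\mathcal G|)}{p}.
\]
We have $K\le\Lambda$, $1/\tau\le e^d$, $|\bX|\le n^m$ and $|A|\le C\le e^{2d}$.
So this condition holds for a large enough $c_0$.

On that event the spectral norm of $\Sigma^{-1}$ is at most $2$, and
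$\|(\hat\Pi-\Pi)g\|_2\le\tau/\sqrt K$ for all $g\in\mathcal G$. Thus
$f\mapsto(\hat\Pi-\Pi)\T f$ is $\tau$-Lipschitz in $\|\cdot\|_2$ on each piece,
and hence on all of $\F$. Both projections preserve constants, so adding a
constant to $f$ does not change the value of this map. We may therefore replace
$\|f-f'\|_2$ by $\sd(f-f')$.
\end{proof}

Assume the event of the lemma. In terms of $f=H\bw$, iteration \eqref{e:FVI}
applies the map $F=\hat\Pi\T$. For constants $c$ we have $F(f+c)=Ff+\gamma c$.

\emph{Convergence.} On $\F$ modulo constants, define the metric
\[
  \Delta(f,f')=\max\Bigl\{\|\T f-\T f'\|_*,\ \frac{\sd(f-f')}{4\Gamma}\Bigr\}.
\]
It is equivalent to $\sd(f-f')$, hence complete. Fix $f,f'$, and write
$\Delta=\Delta(f,f')$ and $z=\T f-\T f'$. Then $Ff-Ff'=\hat\Pi z$, and
\[
  \sd(z)\le\Gamma\Delta,\qquad \|(\hat\Pi-\Pi)z\|_2\le4\Gamma\tau\Delta .
\]
In particular $\sd(Ff-Ff')\le2\Gamma\Delta$. By \eqref{e:linear}, there is a
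policy $\pi$ with
\begin{align*}
  \|\T Ff-\T Ff'\|_*&\le\|P^\pi z\|_*+\|P^\pi(z-\hat\Pi z)\|_*\\
  &\le(1-\delta)\Delta+2\Gamma\sqrt C\,(\tau\Gamma\Delta+4\Gamma\tau\Delta)
  \le(1-\delta/2)\Delta .
\end{align*}
The second line uses Theorem~\ref{thm:contraction}(ii), \eqref{e:equiv} and
\eqref{e:trunc}. So $F$ contracts $\Delta$ by the factor $1-\delta/2$, and it has
a unique fixed point modulo constants.

As $\gamma<1$, exactly one representative $\hat f$ satisfies $F\hat f=\hat f$.
Any sequence of iterates has the form $\hat f+c_t+o(1)$ with constants $c_t$.
Continuity of $F$ gives $c_{t+1}=\gamma c_t+o(1)$, so $c_t\to0$.

\emph{Accuracy.} Let $\hat v=\T\hat f$, so that $\hat f=\hat\Pi\hat v$. Put
\[
  \phi=\max_a|P^a(\hat v-\hat f)|,\qquad \theta=\Gamma\|\phi\|_2 .
\]
Lemma~\ref{lem:sample} gives $\|\hat f-\Pi\hat v\|_2\le\tau(1+\sd\hat f)$. Hence
$\sd\hat f\le\sd\hat v+\tau(1+\sd\hat f)$, and so
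$1+\sd\hat f\le2(1+\sd\hat v)$. By \eqref{e:trunc},
\begin{equation}\label{e:theta}
  \theta\le3\,\Gamma\sqrt C\,\tau\,(1+\sd\hat v).
\end{equation}
On the other hand, $|\T\hat f-\T\hat v|\le\phi$, which gives
\[
  \|\hat v\|_*\le\|\T\hat f-\T\hat v\|_*+\|\T\hat v-\T0\|_*+\|\T0\|_*
  \le2\theta+(1-\delta)\|\hat v\|_*+1 .
\]
Therefore $1+\sd\hat v\le2\Gamma(1+\theta)/\delta$. Substituting into
\eqref{e:theta} yields $\theta\le0.3\,\epsilon(1+\theta)$, so
$\theta\le\epsilon/2$.

Let $\pi^*$ be an optimal policy. By the definitions of $\hat v$ and $\phi$,
\[
  r^{\pi^*}+\gamma P^{\pi^*}\hat v\le\hat v+\phi,\qquad
  r^{\hat\pi}+\gamma P^{\hat\pi}\hat v\ge\hat v-\phi .
\]
Iterating these inequalities gives
\[
  v^*-v^{\hat\pi}\le\sum_{t\ge0}\gamma^t
  \bigl((P^{\pi^*})^t\phi+(P^{\hat\pi})^t\phi\bigr).
\]
The distribution $\mu$ has density $1\in\D$. By
Theorem~\ref{thm:contraction}(i), $\E(P^\pi)^t\phi\le\Gamma\|\phi\|_2=\theta$ for
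every $\pi$ and $t$. Thus $\E(J^*-J^{\hat\pi})\le2\theta\le\epsilon$. \qed

\subsection{The proof of the planning theorem (Theorem~\ref{thm:main})}
\label{app:main}

We first show how to evaluate a lookahead.

\begin{lemma}\label{lem:mlmc}
Suppose that $\|f_j\|_\infty\le M$ for all $j$ in \eqref{e:look}, where $M\ge1$.
For $\sigma\in(0,1]$, the value of \eqref{e:look} at any state can be estimated
with root mean square error at most $\sigma$, using
$O\bigl(|A|^{O(k)}(M/\sigma)^5\bigr)$ operations and evaluations of the $f_j$.
\end{lemma}

\begin{proof}
Let $g_0=f_0$ and $g_j=f_j+\T g_{j-1}$. Define estimators $Z_{j,l}(\bx)$ as
follows. Put $Z_{j,0}=0$. For $l\ge1$ put $Z_{0,l}=f_0$, and for $j,l\ge1$ put
\[
  Z_{j,l}(\bx)=f_j(\bx)+\max_a\Bigl(r^a(\bx)+\gamma\sum_{i=1}^lY_{a,i}\Bigr).
\]
Here $Y_{a,i}$ is the average of $16^{l-i}$ independent copies of
$Z_{j-1,i}(\by)-Z_{j-1,i-1}(\by)$, with $\by$ drawn from $P^a(\bx,\cdot)$.

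We claim that $Z_{j,l}(\bx)-g_j(\bx)$ has root mean square at most $M_j2^{-l}$,
where $M_j=2M(7\sqrt{|A|})^j$. For $l=0$ this holds because
$\|g_j\|_\infty\le2M(j+1)$. For $j=0$ and $l\ge1$ there is no error. Otherwise we
use induction on $j$. The expectation of $\sum_iY_{a,i}$ telescopes to that of
$Z_{j-1,l}(\by)$, so it is within $M_{j-1}2^{-l}$ of $P^ag_{j-1}(\bx)$. The
standard deviation of the sum is at most
\[
  \sum_{i=1}^l3M_{j-1}2^{-i}\,4^{-(l-i)}\le6M_{j-1}2^{-l}.
\]
Taking the maximum over $a$ increases the root mean square error by a factor of
at most $\sqrt{|A|}$. This proves the claim.

The number $c_{j,l}$ of recursive calls satisfies
\[
  c_{j,l}\le1+|A|\sum_{i=1}^l16^{l-i}(c_{j-1,i}+c_{j-1,i-1}),
\]
so $c_{j,l}\le(3|A|)^j32^l$ by induction. Now take
$l=\lceil\log_2(M_k/\sigma)\rceil$.
\end{proof}

\emph{Correctness when all estimates succeed.} Put $b=2\Gamma/\delta$. We show
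that every pass of the outer loop begins with $\|u-v^*\|_*\le1/\delta$. This is
true for $u=0$ by \eqref{e:vstar}. Whenever it is true, \eqref{e:equiv} and
\eqref{e:vstar} give $\sd(z_0)=\sd(u)\le b$.

By \eqref{e:linear}, $z_{j+1}=\gamma P^\pi(z_j-f_j)$ for some policy $\pi$.
Subtracting $\E z_j$ from $z_j$ changes the right-hand side only by a constant.
Since $e^{-\eta d}\le C^{-2}$, inequality \eqref{e:trunc} gives
\[
  \sd(z_{j+1})\le C^{-3/2}\sd(z_j)+\tfrac14C^{-L-1/2}.
\]
As $\frac54C^{-1/2}<1$ and $b\ge1$, induction shows that
\begin{equation}\label{e:decay}
  \sd(z_j)\le bC^{-j}\qquad(0\le j\le L),
\end{equation}
where $z_L=\T^Lu-v_L$. The function $\T^Lv^*-v^*$ is constant. So, by
Theorem~\ref{thm:contraction}(ii) and the choice of $L$ in \eqref{e:param},
\[
  \|v_L-v^*\|_*\le\|\T^Lu-\T^Lv^*\|_*+2\Gamma bC^{-L}
  \le(1-\delta)\|u-v^*\|_*+\epsilon\delta/8 .
\]
This preserves the bound $1/\delta$. After $I$ passes it gives
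$\|u-v^*\|_*\le(1-\delta)^I/\delta+\epsilon/8\le\epsilon/4$.
Theorem~\ref{thm:contraction}(iii) now yields
\begin{equation}\label{e:osc}
  \osc(V-v^*)\le\epsilon/4 .
\end{equation}

By \eqref{e:linear} and \eqref{e:vstar}, for some policy $\pi$,
\[
  \T V-\gamma V-J^*=\gamma\bigl(P^\pi(V-v^*)-(V-v^*)\bigr).
\]
By \eqref{e:osc} this is at most $\epsilon/4$ in absolute value, so
$|\hat J-J^*(\bx)|\le\epsilon/2$. Define the \emph{gap} of action $a$ at $\bx$ as
$\T v^*(\bx)-r^a(\bx)-\gamma P^av^*(\bx)$. Again by \eqref{e:osc}, the returned
action has gap at most $\epsilon/4+2\cdot\epsilon/8=\epsilon/2$.

\emph{Failed estimates.} The algorithm makes $IL+|A|+1$ estimates. We implement
each one so that, if the earlier ones succeeded, it fails with probability at
most
\[
  p=\frac{\epsilon}{2\,(1+t_0+1/\delta)\,(IL+|A|+1)} .
\]
In all cases $|\hat J-J^*(\bx)|\le1$, and by \eqref{e:vstar} no gap exceeds
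$1+t_0+1/\delta$. So the expected error and the expected gap are both at most
$\epsilon$. The first statement is (i). The second says that
$r^\pi+\gamma P^\pi v^*\ge\T v^*-\epsilon$ at every state. For $\gamma<1$,
iterating this inequality gives $v^\pi\ge v^*-\epsilon/(1-\gamma)$. For
$\gamma=1$, it shows that the expected reward of the first $t$ steps is at least
$t(J^*-\epsilon)-\osc(v^*)$. In both cases (ii) follows.

\emph{Cost.} While the estimates succeed, \eqref{e:decay} gives
$\|f_j\|_2\le b+1$, so $\|f_j\|_\infty\le M:=\Lambda(b+1)$. Each $z_j$ is the
difference of two lookaheads of depth at most $2L$. Hence
$\|z_j\|_\infty\le M':=4M(2L+1)$.

To compute $f_j$, draw $S$ fresh states $\bx_i$ from $\mu$. Estimate each
$z_j(\bx_i)$ by two applications of Lemma~\ref{lem:mlmc} with error $\sigma$. For
$k\ge2$, take the weight of $h_k$ to be the average of $h_k(\bx_i)$ times this
estimate. Give $h_1$ weight zero. The rows of $H$ have length at most $\Lambda$,
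so the expected value of $\|f_j-\Pi(z_j-\E z_j)\|_2$ is at most
$\Lambda(2\sigma+M'/\sqrt S)$. By Markov's inequality, it is enough to choose
\[
  \sigma=\frac{p\xi}{4\Lambda},\qquad
  S=\Bigl\lceil\Bigl(\frac{2\Lambda M'}{p\xi}\Bigr)^2\Bigr\rceil .
\]
The final estimates are made in the same way. The function $V$ is a lookahead of
depth $L+t_0$, and $P^aV(\bx)$ is estimated by averaging over sampled successors.

All sample sizes are fixed in advance, so the cost does not depend on whether the
estimates succeed. It is bounded by a fixed polynomial in $\Lambda$, $\Gamma$,
$1/\delta$, $1/\epsilon$, $C^L$ and $|A|^{L+t_0}$. Finally,
\[
  |A|^L\le C^L\le\frac{32\,C\,\Gamma^2}{\epsilon\delta^2},\qquad
  \Lambda=m^{O(\log C/\eta)},\qquad |A|^{t_0}=m^{O(\log|A|/\eta)} .
\]
This gives the stated bound. \qed

\subsection{The proof of the lower bounds (Theorem~\ref{thm:lower})}
\label{app:lower}

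Take a formula with $q$ Boolean variables and $M=O(q^3)$ clauses of three
literals each. Let $T=\lceil q/k\rceil$, and assume $T\ge2$.

\emph{Construction.} State variables take values $\pm1$ and are grouped into
\emph{registers} of $S$ variables. There are $T$ rows of $k$ data registers, a
ring of $T$ clock registers, and one reference register. Each Boolean variable of
the formula is assigned its own data position. In the starting state, clock
register $0$ holds $-1$ throughout, and all other variables are $+1$.

An action is a vector $a\in\{\pm1\}^k$. It multiplies the $i$th register of row
$0$ by $a_i$, and then rotates the data rows and the clock ring by one position.
This is a permutation with scopes of size $1$. Without noise, the data at time
$t$ would spell out an assignment $\alpha_t$, and the first $T$ actions can make
$\alpha_T$ any assignment. Clock register $0$ would hold $-1$ exactly when $T$
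divides $t$.

Let $\bar x_{\rm ref}$ and $\bar x_{\rm clk}$ be the averages of the reference
register and of clock register $0$. For a literal $l$, let $\bar x_l$ be the
average of the register in the position of its variable, negated if the literal
is negative. Define
\[
  g(\bx)=\frac{\bar x_{\rm ref}-\bar x_{\rm clk}}2\cdot
  \frac1M\sum_{\text{clauses}}\ \prod_{l\text{ in the clause}}
  \frac{\bar x_{\rm ref}-\bar x_l}2 .
\]
The reward is $(1-g)/2$ for every action. It lies in $[0,1]$, and it is a sum of
$O(m^4)$ functions with scopes of size at most $4$.

\emph{Part (i).} Put $\rho=\gamma=1-\eta$. The noise multiplies each variable by
an independent sign with mean $\rho$. The rotations do not depend on the actions.
Hence, under any policy, each variable at time $t$ equals its noiseless value
times a product of $t$ noise signs. These products do not depend on the actions,
and they are independent across variables. So the average of each register
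differs from $\rho^t$ times its noiseless value by at most $S^{-1/2}$ in
expectation.

Let $\omega(\alpha)$ be the fraction of clauses violated by an assignment
$\alpha$. The function $g$ is an average of products of four factors, each
bounded by $1$. It follows that $g(\bx_t)$ differs from
\[
  \rho^{4t}\,\omega(\alpha_t)\,\mathbf 1[T\text{ divides }t]
\]
by at most $4S^{-1/2}$ in expectation. Set
\[
  \epsilon=\frac{\eta\rho^{5T}}{16M},\qquad S=\lceil\epsilon^{-2}\rceil,\qquad
  J_0=\frac{1-\eta\,\omega(\alpha_0)}2 .
\]
The number $J_0$ is easy to compute. If the formula is satisfiable, the agent can
write a satisfying assignment and then always play $a=(1,\dots,1)$. So
$J^*(\bx_s)\ge J_0-2\epsilon$. If it is not, then $\omega(\alpha_T)\ge1/M$
whatever the agent does, and
\[
  J^*(\bx_s)\le J_0-\frac{\eta\gamma^T\rho^{4T}}{2M}+2\epsilon=J_0-6\epsilon .
\]
An estimate to within $\epsilon$ thus decides satisfiability.

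For $\eta\le1/2$ we have $\rho\ge4^{-\eta}$. Therefore, with $k$ and $\eta$ fixed,
\[
  1/\epsilon\le2^{10\eta q/k}\operatorname{poly}(q),\qquad
  m\le2^{20\eta q/k}\operatorname{poly}(q).
\]
Since $\eta/k\le c$, the instance can be written down in time
$2^{80cq}\operatorname{poly}(q)$. The supposed algorithm then runs in time
$2^{30cq}\operatorname{poly}(q)$. For $c=\beta/80$ this contradicts rETH.

\emph{Part (ii).} Take $k=1$ and $\gamma=1-1/T$, so that $\gamma^T\ge1/4$.
Without noise, take $S=1$. The optimal value is
$(1-(1-\gamma)\,\omega(\alpha_0))/2$ if the formula is satisfiable. Otherwise it
is smaller by at least $(1-\gamma)\gamma^T/(2M)\ge1/(8TM)$.

With noise rate $\eta<1$, take $S$ odd, and let both the transitions and the
reward read every register through its majority. By Hoeffding's inequality, the
noise changes the majority of a given register in a given step with probability
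at most $e^{-(1-\eta)^2S/2}$. There are $2T+1$ registers, and
$(1-\gamma)\sum_tt\gamma^t\le T$. So the optimal value differs from the noiseless
one by at most $T(2T+1)e^{-(1-\eta)^2S/2}$. This is below $1/(32TM)$ when $S$ is
a large enough multiple of $\log q/(1-\eta)^2$. For fixed $\eta$, all scopes then
have logarithmic size and all tables have polynomial size. \qed

\begin{thebibliography}{99}

\bibitem{Aharonov96}
D.~Aharonov, M.~Ben-Or, R.~Impagliazzo, and N.~Nisan.
Limitations of noisy reversible computation. arXiv:quant-ph/9611028, 1996.

\bibitem{Aharonov23}
D.~Aharonov, X.~Gao, Z.~Landau, Y.~Liu, and U.~Vazirani.
A polynomial-time classical algorithm for noisy random circuit sampling.
In {\em STOC}, 2023.

\bibitem{Allender02}
E.~Allender, S.~Arora, M.~Kearns, C.~Moore, and A.~Russell.
A note on the representational incompatibility of function approximation and
factored dynamics. In {\em NIPS}, 2002.

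\bibitem{Beck23}
C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse.
Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of
discrete time high-dimensional stochastic optimal control problems.
arXiv:2303.03390, 2023.

\bibitem{Boutilier00}
C.~Boutilier, R.~Dearden, and M.~Goldszmidt.
Stochastic dynamic programming with factored representations.
{\em Artificial Intelligence}, 121:49--107, 2000.

\bibitem{Bray22}
R.~L. Bray.
A comment on ``Using randomization to break the curse of dimensionality''.
{\em Econometrica}, 90, 2022.

\bibitem{Farias04}
D.~P. de~Farias and B.~Van~Roy.
On constraint sampling in the linear programming approach to approximate dynamic
programming. {\em Mathematics of Operations Research}, 29:462--478, 2004.

\bibitem{Deng22}
Z.~Deng, S.~Devic, and B.~Juba.
Polynomial time reinforcement learning in factored state MDPs with linear value
functions. In {\em AISTATS}, 2022.

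\bibitem{Foias67}
C.~Foias and G.~Prodi.
Sur le comportement global des solutions non-stationnaires des \'equations de
Navier--Stokes en dimension 2. {\em Rend. Sem. Mat. Univ. Padova}, 39:1--34, 1967.

\bibitem{Giles08}
M.~B. Giles.
Multilevel Monte Carlo path simulation. {\em Operations Research}, 56:607--617,
2008.

\bibitem{Guestrin03}
C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman.
Efficient solution algorithms for factored MDPs. {\em JAIR}, 19:399--468, 2003.

\bibitem{Hairer11}
M.~Hairer and J.~C. Mattingly.
Yet another look at Harris' ergodic theorem for Markov chains.
In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.

\bibitem{Impagliazzo01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT. {\em Journal of Computer and System Sciences},
62:367--375, 2001.

\bibitem{Kearns02}
M.~Kearns, Y.~Mansour, and A.~Y. Ng.
A sparse sampling algorithm for near-optimal planning in large Markov decision
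processes. {\em Machine Learning}, 49:193--208, 2002.

\bibitem{Koller00}
D.~Koller and R.~Parr.
Policy iteration for factored MDPs. In {\em UAI}, 2000.

\bibitem{Linial93}
N.~Linial, Y.~Mansour, and N.~Nisan.
Constant depth circuits, Fourier transform, and learnability.
{\em Journal of the ACM}, 40:607--620, 1993.

\bibitem{Mossel13}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen.
On reverse hypercontractivity. {\em Geometric and Functional Analysis},
23:1062--1097, 2013.

\bibitem{Munos08}
R.~Munos and Cs.~Szepesv\'ari.
Finite-time bounds for fitted value iteration. {\em JMLR}, 9:815--857, 2008.

\bibitem{Neumann56}
J.~von Neumann.
Probabilistic logics and the synthesis of reliable organisms from unreliable
components. In {\em Automata Studies}. Princeton University Press, 1956.

\bibitem{ODonnell14}
R.~O'Donnell.
{\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Papadimitriou99}
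C.~H. Papadimitriou and J.~N. Tsitsiklis.
The complexity of optimal queuing network control.
{\em Mathematics of Operations Research}, 24:293--305, 1999.

\bibitem{Rust97}
J.~Rust.
Using randomization to break the curse of dimensionality.
{\em Econometrica}, 65:487--516, 1997.

\bibitem{Szita08}
I.~Szita and A.~L\H{o}rincz.
Factored value iteration converges. arXiv:0801.2069, 2008.

\bibitem{Tsitsiklis97}
J.~N. Tsitsiklis and B.~Van~Roy.
An analysis of temporal-difference learning with function approximation.
{\em IEEE Transactions on Automatic Control}, 42:674--690, 1997.

\bibitem{Noise26}
When does noise make optimal planning easier? Preprint, arXiv:2612.32437, 2026.

\end{thebibliography}

\end{document}
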